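# The Communication and Memory Cost of Side Information

Claude

*Autonomous unpublished manuscript*

Farias and Li (2019) showed that slices of user-item data which are too noisy to be used alone can be recovered jointly, provided they share latent features. Their algorithm assumes that the slices sit in one place. We determine what side information is worth when each slice stays with its own source, or is read once and discarded.

For the Gaussian model of slice rank one, and any schedule of messages, we give a threshold that separates recovery from its impossibility. The lower bound holds for arbitrary messages and unlimited computation, and a polynomial-time protocol matches it. This gives the optimal number of rounds, and the number of slices needed in one pass, with exact leading constants. It also shows that Lanczos iteration uses the optimal order of passes among all streaming algorithms with $m^{2-\Omega(1)}$ memory.

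## A. Survey of works on learning from separated data

Table 1 groups the closest earlier results by the algorithms they cover.

| Algorithms covered | Type of result | Representative articles |
|---|---|---|
| Pooled data | Recovery rates | Farias and Li (2019), Agterberg (2026) |
| Aggregating local SVDs | Accuracy and thresholds | Zheng and Tang (2022), Baharav et al. (2025) |
| Matrix-vector queries | Query lower bounds | Simchowitz et al. (2018) |
| Online gradient descent | Logarithmic overhead in samples | Ben Arous et al. (2021) |
| Arbitrary protocols | Lower bounds on total bits | Kannan et al. (2014), Braverman et al. (2016), Dudeja and Hsu (2024) |

**Table 1:** Related guarantees.

The simplest way to avoid pooling is to aggregate the singular vectors of the individual slices. Baharav et al. (2025) show that this fails when every slice is below its own detection threshold. Iterative methods can succeed there, at the price of many rounds.

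Simchowitz et al. (2018) proved that many iterations are necessary when a matrix is accessed only through matrix-vector products. They showed that information about a planted vector grows at most geometrically, and our argument has the same outline. However, a source that owns a slice may post any function of it. A message of $m^{1.9}$ bits already holds far more products than their bound excludes.

The lower bounds of Kannan et al. (2014) and Dudeja and Hsu (2024) do allow arbitrary messages. For the leading singular vector of an $m\times m$ matrix they give about $m$ bits per source, which is the size of the answer. To our knowledge, no earlier result shows that the number of rounds must grow once messages are polynomially longer than that.

## B. Model and main results

**Data.** The features $u,v\sim N(0,I_m)$ are independent. Source $k\in[n]$ holds the slice

$$X^k=M^k+G^k,\qquad M^k=\theta_k\,uv^\top/\sqrt m,$$

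where the $G^k$ have independent standard normal entries. The strengths $\theta_k$ are known and belong to a fixed finite subset of $(0,1)$.

The leading singular vectors of one slice are informative only when $\theta_k>1$. Those of $\sum_k\theta_kX^k$ are informative when $\sum_k\theta_k^2>1$ (Benaych-Georges and Nadakuditi 2012). Every source therefore depends on side information. The noise level is the Gaussian analogue of observing a bounded number of interactions per user in each slice.

**Protocols.** A *schedule* is a sequence of sets $\mathcal S_1,\dots,\mathcal S_R\subseteq[n]$. In round $t$, each source in $\mathcal S_t$ publicly posts $b$ bits. These may be any function of its slice, the earlier rounds, and random coins. A *local estimate* is any function of the transcript, the coins, and one entire slice.

Throughout, $m\to\infty$, both $n$ and $R$ are at most a fixed power of $\log m$, and $b=m^{\beta+o(1)}$ for a fixed $\beta\in(1,2)$.

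**Gain.** A *relay* is a word $k_1\cdots k_l$, with $l\ge0$ and adjacent letters distinct, such that $k_i\in\mathcal S_{t_i}$ for some rounds $t_1<\dots<t_l$. Counting each word once, define the *gain* of the schedule as

$$\Gamma=\sum_{\text{relays}}\kappa_{k_1}\cdots\kappa_{k_l},\qquad \kappa_k=\frac{\theta_k^2}{1-\theta_k^2}.$$

The two main results place the threshold for recovery at $\Gamma b=m^{2+o(1)}$.

**Theorem 1.** *Fix $\varepsilon>0$. For every protocol and every unit-norm local estimate $\hat u$, with probability $1-o(1)$,*

$$\frac{\langle\hat u,u\rangle^2}{m}\le m^{\varepsilon}\,\frac{\Gamma b}{m^2}.$$

*The same holds for $v$. If $\Gamma b\le m^{2-\varepsilon}$, then every local estimate $\hat M$ of a slice satisfies $\langle\hat M,M^k\rangle/(\|\hat M\|_F\|M^k\|_F)\to0$ in probability.*

**Theorem 2.** *If $\Gamma b\ge m^2$, there is a polynomial-time protocol after which any source can compute unit vectors $\hat u,\hat v$ such that, with probability $1-o(1)$, both $\langle\hat u,u\rangle^2/m$ and $\langle\hat v,v\rangle^2/m$ are at least $(\log m)^{-C}$.*

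The remaining logarithmic factor is cheap to remove, as the first two corollaries show. All limits below are in probability.

**Corollary 1 (Rounds).** *Fix $n$ and strengths with $\sum_k\theta_k^2>1$, and let every source speak in every round. Let $\bar u$ be the leading left singular vector of $\sum_k\theta_kX^k$. Define $\Lambda>1$ and $R^*$ by*

$$\sum_k\frac{\kappa_k}{\Lambda+\kappa_k}=1,\qquad R^*=\frac{\log(m^2/b)}{\log\Lambda}.$$

*Some protocol with $(1+o(1))R^*$ rounds achieves $|\langle\hat u,\bar u\rangle|\to1$. With $(1-\varepsilon)R^*$ rounds, every local estimate has vanishing correlation with both $\bar u$ and $u$.*

For equal strengths, $\Lambda=(n-1)\theta^2/(1-\theta^2)$.

**Corollary 2 (One pass).** *Suppose the slices are read once, in order, and only $b$ bits are carried from one slice to the next. Put*

$$\mathcal I=\sum_k\log\frac1{1-\theta_k^2}.$$

*If $\mathcal I\le(1-\varepsilon)\log(m^2/b)$, every algorithm has $\langle\hat u,u\rangle^2/m\to0$. If $\mathcal I\ge(1+\varepsilon)\log(m^2/b)$, a polynomial-time algorithm has $\langle\hat u,u\rangle^2/m\to1$.*

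Thus a constant number of pooled slices is informative, while a one-pass learner needs order $\log m$ of them.

**Corollary 3 (Passes).** *Fix $g\in(0,1/100]$. Suppose a randomized streaming algorithm with $b$ bits of memory receives additive updates to an $m\times m$ matrix with $\sigma_2\le(1-g)\sigma_1$. Suppose that, with probability $2/3$, it returns a unit vector whose correlation with the leading left singular vector is at least $1/10$. Then for large $m$ it uses at least $c\,g^{-1/2}\log(m^2/b)$ passes, where $c>0$ is absolute.*

Lanczos iteration uses $O(g^{-1/2}\log m)$ passes and nearly linear memory (Kuczyński and Woźniakowski 1992), so this order is optimal.

## C. Proof of Theorem 1

We begin with notation. Constants $c,C>0$ may change from line to line, and may depend on $\varepsilon$ and the fixed parameters. We write $D$ for relative entropy and $\xi=(u,v)$. The law of a slice given $\xi$ is $P_\xi$, the law of pure noise is $P_0$, and the law of the whole experiment is $\mathsf P$. Our bounds are uniform over protocols, so we may fix the coins.

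Let $\Pi_t$ be the transcript of the first $t$ rounds. It has at most $\bar b=nRb$ bits. The inputs that produce it form a product set $\mathcal X_1^t\times\dots\times\mathcal X_n^t$. Here $\mathcal X_k^t$ consists of the slices on which source $k$ would have posted its recorded messages. This set is determined by $\Pi_{t-1}$ and the message of source $k$ in round $t$. Put

$$\ell_k^t=\frac{P_\xi(X^k\in\mathcal X_k^t)}{P_0(\mathcal X_k^t)}.$$

We regard $\log\ell_k^t$ as the evidence that source $k$ has supplied. Lemma 1 says that it is at most $\kappa_k$ times the evidence supplied by the others.

**Lemma 1.** *Fix $\varepsilon\in(0,1)$. There is $c_1>0$ such that the following holds for large $m$. For every source $k$, round $T$, and number $a\in[m^{\varepsilon}b/m,\ m^{1-\varepsilon}]$, with $g_t=\prod_{j\ne k}\ell_j^t$,*

$$\mathsf P\Big(\max_{t<T}\log g_t\le a,\ \ \log\ell_k^T>(1+m^{-c_1})\kappa_ka\Big)\le 2/m.$$

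We fix $k$ and drop it from $X^k$, $\theta_k$ and $\kappa_k$. The proof needs two auxiliary measures.

**A Gaussian reference measure.** Below the detection threshold, the posterior of $\xi$ given one slice is close to a Gaussian whose covariance is a resolvent. This is familiar from the spherical spin glass (Kosterlitz et al. 1976). We derive the version we need. Let

$$\tilde X=\frac1{\sqrt m}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$

The likelihood ratio $L_\xi=dP_\xi/dP_0$ satisfies

$$\log L_\xi(X)=\tfrac12\xi^\top(\theta\tilde X-\theta^2I)\xi+\tfrac12\theta^2m-r(\xi),\qquad r(\xi)=\frac{\theta^2}{2m}(\|u\|^2-m)(\|v\|^2-m).\tag{1}$$

Since $\theta<1$, there are $\delta_0>0$ and a smooth function $\omega:\mathbb R\to[c,C]$, constant outside a compact set, with $\omega(x)=1+\theta^2-\theta x$ for $|x|\le2+\delta_0$. Define

$$\Omega_X=\omega(\tilde X),\qquad\Sigma_X=\Omega_X^{-1},\qquad B_X=\Sigma_X^2-(1+\kappa)\Sigma_X.$$

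We omit the subscript when it is $X$. Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm, so

$$\|\Sigma_X-\Sigma_{X'}\|_F+\|B_X-B_{X'}\|_F\le C\|X-X'\|_F/\sqrt m.\tag{2}$$

By the generating functions of the Chebyshev polynomials, $\log\omega$, $\omega^{-1}$ and $\omega^{-2}$ have means $\theta^2/2$, $1$ and $1+\kappa$ under the semicircle law on $[-2,2]$.

Bai and Silverstein (2004) show that an analytic linear spectral statistic of a Wishart matrix differs from its Marchenko–Pastur value by $O_P(1)$. Hence, under $P_0$, both $\log\det\Omega-\theta^2m$ and $\operatorname{tr}B$ are $O_P(1)$. They are $C$-Lipschitz in $X$, so they have means $O(1)$ and sub-Gaussian tails.

Let $\mathcal T$ be the event that

$$\|\tilde X\|_2\le2+\delta_0,\qquad \big|\|u\|^2-m\big|,\ \big|\|v\|^2-m\big|\le\sqrt m\log m,\qquad|\log\det\Omega-\theta^2m|\le\log^2m.$$

Then $\mathsf P(\mathcal T^c)\le1/m$. For the first condition, combine $\|\tilde X\|_2\to2$ (Benaych-Georges and Nadakuditi 2012) with Gaussian concentration given $\xi$. For the last, interlacing shows that the signal changes $\log\det\Omega$ by $O(1)$.

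Under the reference measure $\mathsf Q$, all slices are pure noise, the protocol is run on them, and $\xi$ is then drawn from $N(0,\Sigma_X)$. On the variables $(\xi,X,\Pi_t)$, equation (1) and the product structure give

$$\frac{d\mathsf P}{d\mathsf Q}=\rho(\xi,X)\,g_t,\qquad\text{where on }\mathcal T,\quad\log\rho=\tfrac12(\theta^2m-\log\det\Omega)-r(\xi)\le\log^2m.\tag{3}$$

**The conditioned measure.** Suppose Lemma 1 fails. Its event, intersected with $\mathcal T$, then has probability at least $1/m$. Let $\mathsf P'$ be $\mathsf P$ conditioned on this intersection, with expectation $\mathsf E'$ and mutual information $I'$. By (3), on $(\xi,X,\Pi_t)$ with $t<T$,

$$\frac{d\mathsf P'}{d\mathsf Q}\le e^{2\log^2m}\min(g_t,e^a).\tag{4}$$

Call a quantity *small* if its absolute value is at most $m^{-c}a$, with $c$ not depending on $c_1$. We will prove

$$\mathsf E'\log\ell_k^T\le\kappa a+\text{small},\tag{5}$$

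which is a contradiction once $c_1<c$.

Call an event *negligible* if its probability is at most $e^{-m^c}$. Under $\mathsf P'$ we have $\|\xi\|\le2\sqrt m$, and all vectors and matrices below have moments polynomial in $m$. Negligible events therefore contribute $o(1)$ to their expectations. Finally, set

$$\lambda=m^{\varepsilon/2},\qquad H=m^{-\varepsilon/3}a,\qquad\delta=m^{-\varepsilon/4}.$$

The quantities $\sqrt{Ha}$, $\delta a$, $a^2/m$ and $\sqrt{\lambda a\bar b/m}$ are small, and $\bar b/m\le a=o(\delta^2m)$.

The proof of (5) has four steps. The first two bound the evidence by a quadratic form in the posterior mean. The last two show that no protocol can steer this mean toward a favorable part of the spectrum of $X$.

### C.1. Step 1: Removing Directions of Large Variance

For the analysis only, we condition on a few rounded linear measurements of $\xi$. This adapts the pinning technique of Montanari (2008) and Raghavendra and Tan (2012).

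**Lemma 2.** *There are discrete variables $Z_0,\dots,Z_{T-1}$, each extending the previous one, such that $Z_t$ is a function of $(\xi,X,\Pi_t)$ with at most $e^{H/2}$ values, and the following hold. Let $\mathcal F_t=\sigma(X,\Pi_t,Z_t)$. Let $\mu_t$ and $V_t$ be the mean and covariance of $\xi$ given $\mathcal F_t$ under $\mathsf P'$, and let $h_t=\Omega\mu_t$.*

*(a) Extend $\mathsf Q$ by making $Z_t$ uniform and independent. Under $\mathsf P'$, the variables $(\xi,X,\Pi_t,Z_t)$ have density $f\le e^{2a}$ relative to $\mathsf Q$. The marginal density $\bar f$ of $(X,\Pi_t,Z_t)$ is at least $e^{-a}$ outside a negligible event.*

*(b) $\frac12\mathsf E'h_t^\top\Sigma h_t\le a+H$ and $\mathsf E'\|h_0\|^2\le CH$. Outside a negligible event, $\|\mu_t\|^2\le Ca$.*

*(c) $\mathsf E'\|V_t\|_2\le\lambda$ and $\mathsf E'\|V_t-\Sigma\|_F^2\le C\lambda a$.*

*Proof of Lemma 2.* Let $\nu$ have mean $\mu$ and covariance $V$. Gaussians maximize entropy, and $x-1-\log x\ge(x-1)^2/(2\max(1,x))$. Hence

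$$D(\nu\,\|\,N(0,\Sigma))\ge\tfrac12\mu^\top\Omega\mu+c\,\frac{\|V-\Sigma\|_F^2}{1+\|V\|_2}.\tag{6}$$

Proceed through $t=0,\dots,T-1$. While the current conditional covariance has $\mathsf E'\|V\|_2>\lambda$, take its leading unit eigenvector $e$ and append to $Z_t$ the integer nearest to $\langle e,\xi\rangle$. This integer takes at most $m$ values. It reduces the conditional variance along $e$ to at most $1$, so it increases $\mathsf E'\|\mu\|^2$ by at least $\lambda-1$. Advancing $t$ cannot decrease $\mathsf E'\|\mu\|^2$.

After $N$ such measurements, (4) gives $\log f\le a+2\log^2m+N\log m$. The conditional law of $\xi$ has density $f/\bar f$ relative to $N(0,\Sigma)$, and $\mathsf E'\log\bar f\ge0$. Its expected relative entropy therefore obeys the same upper bound. By (6),

$$N(\lambda-1)\le C(a+N\log m).$$

So $N\le Ca/\lambda$, and the construction terminates with $2\log^2m+N\log m\le H/2$.

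Since $\mathsf P'(\bar f<e^{-a})\le e^{-a}$, part (a) follows. The conditional relative entropy is at most $a+H$ on average, and at most $3a$ outside a negligible event. For $t=0$ its average is at most $H$, because $g_0=1$. Parts (b) and (c) now follow from (6) and the stopping rule. ■

### C.2. Step 2: Reduction to a Quadratic Form

We use Talagrand's (1996) transport inequality: an absolutely continuous law $\nu$ can be mapped to $N(0,sI)$ with mean squared displacement at most $2sD(\nu\|N(0,sI))$.

**Lemma 3.** *With $h=h_{T-1}$,*

$$\mathsf E'\log\ell_k^T\le\tfrac12\mathsf E'h^\top(\Sigma^2-\Sigma)h+\text{small}.$$

*Proof of Lemma 3.* Drop the subscript $T-1$ from $\mathcal F,Z,\mu,V$. Let $\Pi$ consist of $\Pi_{T-1}$ and the message of source $k$ in round $T$, so that $\Pi$ is $\mathcal F$-measurable.

Under $\mathsf P$, the law of $X$ given $(\xi,\Pi)$ has density $L_\xi/\ell_k^T$ relative to $P_0(\cdot\mid\mathcal X_k^T)$, a measure that does not involve $\xi$. Since $D(\mathsf P'\|\mathsf P)\le\log m$,

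$$I'(\xi;X\mid\Pi)\le\mathsf E'\log L_\xi(X)-\mathsf E'\log\ell_k^T+\log m.\tag{7}$$

We next bound the left side from below. Round the coordinates of $\mu$ to multiples of $m^{-3}$, call the result $\tilde\mu$, and put $\xi^\circ=\xi-\tilde\mu$. The pair $(\Pi,\tilde\mu)$ has entropy at most $C\bar b$. By (4), the law of $X$ has relative entropy at most $2\log^2m$ with respect to $P_0$.

Apply Talagrand's inequality conditionally on $(\Pi,\tilde\mu)$. It yields an $\mathcal F$-measurable matrix $X''\sim P_0$, independent of $(\Pi,\tilde\mu)$, with $\mathsf E'\|X-X''\|_F^2\le C\bar b$. The chain rule and data processing give

$$I'(\xi;X\mid\Pi)+H\ \ge\ I'(\xi;X,Z\mid\Pi)\ \ge\ I'(\xi;X''\mid\Pi,\tilde\mu)\ \ge\ \mathsf E'\log L_{\xi^\circ}(X'').$$

The last step is the variational formula for relative entropy, since $L_{\xi^\circ}$ integrates to one under $P_0$. With (7), this gives

$$\mathsf E'\log\ell_k^T\le\mathsf E'\log\frac{L_\xi(X)}{L_{\xi^\circ}(X)}+\mathsf E'\log\frac{L_{\xi^\circ}(X)}{L_{\xi^\circ}(X'')}+\text{small}.\tag{8}$$

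On $\mathcal T$ we have $\theta\tilde X-\theta^2I=I-\Omega$. By (1), the first term of (8) is

$$\tfrac12\mathsf E'\mu^\top(I-\Omega)\mu+\mathsf E'r(\xi^\circ)+O(\log^2m).$$

Its leading part is the quadratic form in the lemma. For the remainder, write

$$\|u^\circ\|^2-m=(\|u\|^2-m)-2\langle\tilde\mu_u,u^\circ\rangle-\|\tilde\mu_u\|^2,$$

and likewise for $v$. Lemma 2 gives $\mathsf E'|r(\xi^\circ)|\le C(\log^2m+\lambda a/m+a^2/m)$, which is small.

Put $\Delta=\tilde X-\tilde X''$, so that $\mathsf E'\|\Delta\|_F^2\le C\bar b/m$. Up to $O(1)$, the second term of (8) is

$$\tfrac\theta2\mathsf E'\operatorname{tr}\big((V-\Sigma)\Delta\big)+\tfrac\theta2\mathsf E'\operatorname{tr}(\Sigma\Delta).$$

The first part is at most $C\sqrt{\lambda a\bar b/m}$ by Lemma 2(c). For the second, $\log\omega$ has a bounded second derivative, and its first derivative at $\tilde X$ is $-\theta\Sigma$. Taylor's formula for trace functions gives

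$$\theta\operatorname{tr}(\Sigma\Delta)=\log\det\Omega_{X''}-\log\det\Omega_X+O(\|\Delta\|_F^2).$$

Because $X''\sim P_0$ and $\mathcal T$ holds, the expectation is $O(\log^2m+\bar b/m)$, which is small. ■

### C.3. Step 3: Isotropy against a Decoupled Slice

Since $\Sigma^2-\Sigma=\kappa\Sigma+B$, it remains to show that $\mathsf E'h^\top Bh$ is small. We first do this with $B$ computed from a nearby matrix that is decoupled from the transcript.

Fix $1\le t<T$. Under $\mathsf Q$, the law of $X$ given $\Pi_t$ is $P_0(\cdot\mid\mathcal X_k^t)$. By counting transcripts, $P_0(\mathcal X_k^t)\ge e^{-2\bar b}$ except with probability $e^{-\bar b}$. In that case, a set $S$ with $P_0(S\mid\mathcal X_k^t)>e^{-\bar b}$ has $P_0(S)\ge e^{-3\bar b}$. The Gaussian concentration inequality

$$P_0(S)\,P_0(\operatorname{dist}(\cdot,S)>x)\le e^{-x^2/4}$$

then shows that its $4\sqrt{\bar b}$-neighborhood has measure at least $1-e^{-\bar b}$.

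By Strassen's (1965) theorem, we can therefore couple $P_0(\cdot\mid\mathcal X_k^t)$ with $P_0$ to obtain a matrix $X'$ with

$$\mathsf Q\big(\|X-X'\|_F>4\sqrt{\bar b}\big)\le2e^{-\bar b}.\tag{9}$$

Under $\mathsf Q$, the matrix $X'$ has law $P_0$ and is independent of $\Pi_t$. It is generated from $(X,\Pi_{t-1})$ and fresh randomness, and we generate it by the same rule under $\mathsf P'$. By (4), the event in (9) is then negligible. Write $B'=B_{X'}$.

**Lemma 4.** *For $s\in\{t-1,t\}$, the quantity $\mathsf E'h_s^\top B'h_s$ is small.*

*Proof of Lemma 4.* We first approximate $h_s$ by the conditional mean of a short vector that does not refer to $X$.

Choose $c_0>0$ with $\Sigma_X\succeq2c_0I$ for all $X$. Using fresh randomness, draw

$$w\sim N\big(c_0\Omega\xi,\ c_0(I-c_0\Omega)\big),\qquad y=\xi-w.$$

Then $\mathsf E'[w\mid\mathcal F_s]=c_0h_s$. Under $\mathsf Q$, given all slices, $w\sim N(0,c_0I)$ and $y\sim N(0,\Sigma-c_0I)$ are independent.

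The measure $g_s\,d\mathsf Q$ is a probability measure. Under it, $w$ and $X$ are independent given $(y,\Pi_s)$, because $g_s$ is a function of $(y+w,\Pi_s)$. So (4) implies

$$I'(w;X\mid y,\Pi_s)\le2\log^2m.$$

Apply Talagrand's inequality to the law of $w$ given $(y,\Pi_s)$ under $\mathsf P'$. We obtain $w=z+\psi$, where:

- $\psi$ is a function of $(w,y,\Pi_s)$, and $\mathsf E'\|\psi\|^2\le Ca$ by (4);
- $z\sim N(0,c_0I)$ is independent of $(y,\Pi_s)$.

Consequently $I'(z;\mathcal F_s)\le I'(w;X,Z_s\mid y,\Pi_s)\le H$. As $z$ is Gaussian, $\mathsf E'\|\mathsf E'[z\mid\mathcal F_s]\|^2\le2c_0H$.

Let $P_y$ project onto the span of the two halves $(y_u,0)$ and $(0,y_v)$ of $y$. For any $\mathcal F_s$-measurable unit vector $e$, we have $\mathsf Q(\|P_ye\|>\delta)\le e^{-c\delta^2m}$. By Lemma 2(a), this event is negligible under $\mathsf P'$. Taking $e$ in the direction of $\mathsf E'[P_y\psi\mid\mathcal F_s]$ shows that this vector has mean square at most $C\delta^2a$.

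Now define $\phi=c_0^{-1}(I-P_y)\psi$ and $\bar\phi=\mathsf E'[\phi\mid\mathcal F_s]$. We have shown that

$$\mathsf E'\|h_s-\bar\phi\|^2\le C(H+\delta^2a),\qquad\mathsf E'\|\phi\|^2\le Ca.$$

It therefore suffices to show that $\mathsf E'\bar\phi^\top B'\bar\phi$ is small.

Draw two independent copies $(w^1,y^1)$ and $(w^2,y^2)$ given $\mathcal F_s$ and $X'$, and let $\phi^1,\phi^2$ be the corresponding vectors. The quantity of interest equals $\mathsf E'\phi^{1\top}B'\phi^2$. We will show that, for a large constant $C$, the event

$$\mathcal B=\big\{|\phi^{1\top}B'\phi^2|>C\delta\|\phi^1\|\|\phi^2\|\big\}$$

is negligible. This gives the small bound $C\delta a$. We change measure twice.

*The decoupled experiment.* Let $(X,\Pi_s,X')$ follow $\mathsf Q$, and draw independently $w^i\sim N(0,c_0I)$ and $y^i\sim N(0,\Sigma_{X'}-c_0I)$. Then $(X',y^1,y^2)$ is independent of $(\Pi_s,w^1,w^2)$. Its law is invariant under separate rotations of the user and item coordinates.

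Let $W$ be the four-dimensional span of the halves of $y^1$ and $y^2$. Given $\Pi_s$ and all the $w^i,y^i$, the vectors $\phi^i$ are fixed. The conditional law of $X'$ is invariant under the copy of $SO(m-2)\times SO(m-2)$ that fixes $W$ pointwise. Let $\bar B$ be the average of $OB'O^\top$ over this group. Concentration of Lipschitz functions on the group (Meckes 2019) gives

$$|\phi^{1\top}(B'-\bar B)\phi^2|\le\delta\|\phi^1\|\|\phi^2\|,$$

except with probability $e^{-c\delta^2m}$.

The two diagonal blocks of $B'$ have equal traces, so

$$\|\bar B-P_WB'P_W\|_2\le C(|\operatorname{tr}B'|+1)/m.$$

This is at most $\delta$, with the same exceptional probability.

Finally, $\phi^1$ is orthogonal to the halves of $y^1$. Given everything else, $y^2$ is Gaussian with covariance between $cI$ and $CI$. So, again except with probability $e^{-c\delta^2m}$, its halves have correlation at most $\delta$ with the halves of $y^1$ and of $\phi^1$. This gives $\|P_W\phi^1\|\le C\delta\|\phi^1\|$. Hence $\mathcal B$ has probability at most $e^{-c\delta^2m}$ in the decoupled experiment.

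*Return to $\mathsf Q$.* Now draw the $y^i$ with covariance $\Sigma_X-c_0I$. For covariances $S,S'$ between $cI$ and $CI$, diagonalization shows that there is a constant $p>1$ with

$$\Big\|\frac{dN(0,S)}{dN(0,S')}\Big\|_{L^p(N(0,S'))}\le\exp\big(C\|S-S'\|_F^2\big).$$

By (2), (9) and Hölder's inequality, the probability of $\mathcal B$ is now at most $2e^{-\bar b}+e^{C\bar b/m-c\delta^2m}\le e^{-c'\delta^2m}$.

*Return to $\mathsf P'$.* Relative to the preceding experiment, the law with two copies under $\mathsf P'$ has density $f^1f^2/\bar f$. By Lemma 2(a), this is at most $e^{5a}$ outside a negligible event. Since $a=o(\delta^2m)$, the event $\mathcal B$ is negligible. ■

### C.4. Step 4: Isotropy against the True Slice

The matrices $B$ and $B'$ may differ substantially along $h_{t-1}$, since the source has already had a chance to respond to that direction. The next increment of $h$, however, is spread over too many directions to be affected. This is where the order of the messages is used.

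**Lemma 5.** *The quantity $\mathsf E'h_{T-1}^\top Bh_{T-1}$ is small.*

*Proof of Lemma 5.* The process $h_t$ is a martingale. Let $N_t=\operatorname{Cov}(h_t\mid\mathcal F_{t-1})$, and let $B'$ be the matrix constructed for round $t$. Since $B-B'$ depends only on $\mathcal F_{t-1}$ and independent randomness,

$$\mathsf E'h_t^\top(B-B')h_t-\mathsf E'h_{t-1}^\top(B-B')h_{t-1}=\mathsf E'\operatorname{tr}\big(N_t(B-B')\big).$$

The law of total variance gives $N_t\preceq\Omega V_{t-1}\Omega$. By Lemma 2,

$$\mathsf E'\|N_t\|_F\le\sqrt{\mathsf E'\|N_t\|_2\ \mathsf E'\operatorname{tr}N_t}\le C\sqrt{\lambda a}.$$

By (2) and (9), $\|B-B'\|_F\le C\sqrt{\bar b/m}$ outside a negligible event. The trace term is therefore small.

Lemma 4 removes the two terms containing $B'$, so each increment of $\mathsf E'h_t^\top Bh_t$ is small. The initial value is $O(H)$, and there are only polylogarithmically many rounds. ■

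### C.5. Final Steps

Lemmas 3, 5 and 2(b) give

$$\mathsf E'\log\ell_k^T\le\tfrac\kappa2\mathsf E'h^\top\Sigma h+\tfrac12\mathsf E'h^\top Bh+\text{small}\le\kappa a+\text{small}.$$

This is (5), so Lemma 1 is proved.

Let $\Gamma_k^t$ be the total weight of relays that end in $k$ and fit in the first $t$ rounds. It is nondecreasing in $t$ and changes only when source $k$ speaks. In that case

$$\Gamma_k^t=\kappa_k\Big(1+\sum_{j\ne k}\Gamma_j^{t-1}\Big).$$

We may assume $\varepsilon<1$ and $\Gamma b\le2m^{2-\varepsilon}$, since otherwise Theorem 1 is trivial. Put $a_0=m^{\varepsilon/3}b/m$. For each message, apply Lemma 1 with parameter $\varepsilon/3$ and

$$a=(1+m^{-c_1})^{t-1}a_0\Big(1+\sum_{j\ne k}\Gamma_j^{t-1}\Big).$$

By induction and a union bound, with probability at least $1-2nR/m$,

$$\log\ell_k^t\le(1+m^{-c_1})^ta_0\Gamma_k^t\le2a_0\Gamma_k^t\qquad\text{for all }k,t.$$

By (3), every event $\mathcal E$ determined by $(\xi,X^k,\Pi_R)$ then satisfies

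$$\mathsf P(\mathcal E)\le o(1)+e^{3a_0\Gamma}\,\mathsf Q(\mathcal E).$$

Under $\mathsf Q$, given the data, $\langle\hat u,u\rangle$ is a centered Gaussian with bounded variance. Hence $\langle\hat u,u\rangle^2\le Ca_0\Gamma$ with probability $1-o(1)$, which is the first claim.

For $\|\hat M\|_F=1$, the form $u^\top\hat Mv$ has conditional mean $O(\sqrt m)$ under $\mathsf Q$, and subexponential fluctuations of bounded scale. So with probability $1-o(1)$ it is $O(\sqrt m+a_0\Gamma)=o(m)$. This is the second claim. ■

## D. Proof of Theorem 2

The protocol is a block Krylov method in which each source amplifies only what it has newly heard from the others. Excluding a source's own contribution is the usual rule of message passing; see Rangan et al. (2019). The analysis uses Gaussian conditioning, as in Simchowitz et al. (2018).

### D.1. Step 1: The Protocol

Put $\tau=1/(2R)$. Using a private Gaussian matrix $N$, each source forms a working copy $\sqrt{1-\tau}X^k+\sqrt\tau N$ and a held-out copy $\sqrt\tau X^k-\sqrt{1-\tau}N$. The two have independent noise. In this section, $X^k$ and $\theta_k$ refer to the working copy.

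Let $d=\lceil\log^2m\rceil$ and redefine $\kappa_k=\sum_{l=1}^d\theta_k^{2l}$. Relays have length at most $R$, so these changes cost only a constant factor in $\Gamma$.

Let $q=\lfloor b/(m\log^2m)\rfloor$. Deleting the last message reduces the gain by at most a constant factor. We may therefore delete messages until

$$\eta^2:=q\Gamma/m\asymp(\log m)^{-C_1},$$

where $C_1$ is a large constant chosen below.

A *block* is a pair $Y=(Y_u,Y_v)$ of $m\times q$ matrices. Message $0$ is a public seed block with independent $N(0,1/m)$ entries, and has weight $\alpha_0=1$.

For a message $i$ of source $k$, let $\mathcal N(i)$ contain the messages of earlier rounds, including the seed, that $k$ has neither posted nor already used. If this set is empty, the message is omitted. Otherwise the source sets

$$\bar\alpha_i=\sum_{j\in\mathcal N(i)}\alpha_j,\qquad\alpha_i=\kappa_k\bar\alpha_i,\qquad Z^{(0)}=\sum_{j\in\mathcal N(i)}\sqrt{\alpha_j/\bar\alpha_i}\ Y_j.$$

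It applies the multiplication step below $d$ times, obtaining $Z^{(1)},\dots,Z^{(d)}$, and posts

$$Y_i=\kappa_k^{-1/2}\sum_{l=1}^d\theta_k^lZ^{(l)}.$$

Posted entries are rounded to precision $m^{-10}$, so a message takes $O(mq\log m)\le b$ bits.

**Multiplication step.** The source keeps the spans $E$ and $F$ of its past left and right queries. On input $Z$, it uses fresh Gaussian matrices $N',N''$ to produce $Z^+$:

1. Let $V$ be the orthonormal polar factor of $(I-P_F)Z_v$. Set $Z_u^+=[(I-P_E)X^kV+P_EN']/\sqrt m$, and add $V$ to $F$.
2. Let $U$ be the orthonormal polar factor of $(I-P_E)Z_u$. Set $Z_v^+=[(I-P_F)X^{k\top}U+P_FN'']/\sqrt m$, and add $U$ to $E$.

### D.2. Step 2: Growth of the Signal

The *signal* of a block $Y$ is the pair $(Y_u^\top u,\ Y_v^\top v)$. Let $Y^*=\sum_i\sqrt{\alpha_i/\Gamma}\,Y_i$.

**Lemma 6.** *With probability $1-o(1)$, both halves of $Y^*$ have singular values $1+o(1)$, and both halves of its signal have squared norm at least $q\Gamma/8$.*

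*Proof of Lemma 6.* Condition on $u,v$ with squared norms $m+O(\sqrt m\log m)$. Call the seed and the outputs of multiplication steps *raw blocks*. There are polylogarithmically many of them.

Each query reads the noise along directions orthogonal to all those read before. Therefore

$$Z_u^+=\frac{\theta_k}m(I-P_E)u\,(V^\top v)^\top+\frac N{\sqrt m},\tag{10}$$

and symmetrically for $Z_v^+$. The matrices $N$ arising over the whole run are independent and standard Gaussian.

Let $\Gamma_t$ be the gain of the first $t$ rounds, and let $s_t=\sqrt{q\Gamma_t}$. The notation $\tilde O$ will hide powers of $\log m$ that do not depend on $C_1$. We argue by induction over queries. The hypothesis is that all signals of raw blocks and queries through round $t$ are at most $2s_t\log^{C_2}m$, for a constant $C_2$ fixed below.

*One step.* By (10) and the standard bounds for Gaussian singular values, the concatenated raw blocks on each side have Gram matrix $I+\tilde O(\eta)$. The inputs of any one source are unit-norm combinations of disjoint sets of raw blocks. Their Gram matrix is therefore also $I+\tilde O(\eta)$.

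It follows that orthonormalization changes the signal of an input by $\tilde O(\eta s_t)$, and that $\|P_Eu\|$ and $\|P_Fv\|$ are $\tilde O(s_t)$. Equation (10) gives

$$Z_u^{+\top}u=\theta_kZ_v^\top v+\zeta+\tilde O(\eta s_t),\tag{11}$$

with a fresh $\zeta\sim N(0,I_q)$, and symmetrically for the other half. Call the solution of these recursions without the error terms the *ideal signal*.

*Propagation.* Draw an edge $j\to i$ when $j\in\mathcal N(i)$, and give it the weight $\kappa$ of the source of $i$. Let $\pi_{ji}$ be the total weight of paths from $j$ to $i$. An edge always leads to the next message of its destination source. So paths from a given message spell distinct words, and paths from the seed spell exactly the relays. Thus $\alpha_i=\pi_{0i}$ and $\sum_i\alpha_i=\Gamma$.

By (11), the sum of the two halves of the signal is multiplied along an edge by $\kappa\sqrt{\alpha_j/\alpha_i}$. Their difference is multiplied by a factor of no greater modulus. A disturbance at $j$ therefore reaches $i$ with a factor of at most

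$$\sqrt{\alpha_j/\alpha_i}\ \pi_{ji}\le\sqrt{\pi_{ji}},$$

where we used $\alpha_j\pi_{ji}\le\alpha_i$.

If $j$ and $i$ are posted in rounds $t'$ and $t$, then

$$\Gamma_{t'}\,\pi_{ji}\le CR\,\Gamma_t.$$

To see this, concatenate a relay of the first $t'$ rounds with the word of a path from $j$ to $i$, merging the two letters at the junction if they agree. Each resulting relay arises from at most $2(R+1)$ pairs, and merging changes a weight by a bounded factor.

Hence, with probability $1-o(1)$, all ideal signals through round $t$ are at most $s_t\log^{C_2}m$, for some $C_2$ independent of $C_1$. The accumulated errors are $\tilde O(\eta s_t)$, which is $o(s_t)$ for large $C_1$. This closes the induction.

*The final block.* The block $Y^*$ is a unit-norm combination of raw blocks, which proves the claim about singular values. Its ideal signal is centered Gaussian, with independent and identically distributed coordinates across the $q$ columns.

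In the sum of the two halves, the seed has coefficient $\sum_i\alpha_i/\sqrt\Gamma=\sqrt\Gamma$. This sum thus has variance at least $2\Gamma$ per coordinate. By symmetry, each half has variance at least $\Gamma/2$. Since $q\to\infty$ and the error is $o(\sqrt{q\Gamma})$, the lemma follows. ■

### D.3. Final Steps

As in the second stage of slice learning, a source projects its data onto the learned subspaces. With its held-out copy $X^{\rm out}$, of strength $\theta^{\rm out}\ge c/\sqrt R$, it forms

$$\frac{Y_u^{*\top}X^{\rm out}Y_v^*}{\sqrt m}=\frac{\theta^{\rm out}}m\,(Y_u^{*\top}u)(Y_v^{*\top}v)^\top+O_P\big(\sqrt{q/m}\big),$$

where the error is in operator norm. By Lemma 6, the first term has norm at least $(\log m)^{-C}$. The second is polynomially small.

The leading singular vectors $x,x'$ of this matrix therefore align with $Y_u^{*\top}u$ and $Y_v^{*\top}v$. Normalizing $Y_u^*x$ and $Y_v^*x'$ gives the required $\hat u$ and $\hat v$. ■

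## E. Proofs of Corollaries 1, 2 and 3

Let $\Theta^2=\sum_k\theta_k^2>1$ be fixed. Then $\bar X=\sum_k\theta_kX^k/\Theta$ is a single slice of strength $\Theta$. Let $\bar u,\bar v$ be its leading singular vectors. Benaych-Georges and Nadakuditi (2012) show that

$$\frac{\sigma_1(\bar X)}{\sqrt m}\to\Theta+\frac1\Theta,\qquad\frac{\sigma_2(\bar X)}{\sqrt m}\to2,\qquad\frac{\langle\bar u,u\rangle^2}m\to1-\Theta^{-2}.$$

**Lemma 7.** *There is a scalar $\chi$ with $|\chi|\asymp\sqrt m$ such that each unit vector $\hat u$ computed from the slices and coins satisfies, with probability $1-o(1)$,*

$$\langle\hat u,u\rangle=\chi\langle\hat u,\bar u\rangle+O(\log m).$$

*Proof of Lemma 7.* Given $v$ and the data, $u$ is Gaussian with covariance at most $I$ and mean

$$\frac{\Theta\bar Xv/\sqrt m}{1+\Theta^2\|v\|^2/m}.$$

The symmetric statement holds for $v$. Put $J=(1+\Theta^2)I-\Theta\tilde{\bar X}$. It follows that each data-dependent unit vector $x$ satisfies $x^\top J\xi=O(\log m)$ with probability $1-o(1)$.

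The matrix $J$ has a bounded inverse on the orthogonal complement of $(\bar u,\bar v)$. So the component of $(\hat u,0)$ in that complement has inner product $O(\log m)$ with $\xi$. This gives the formula, with $\chi=(\langle\bar u,u\rangle+\langle\bar v,v\rangle)/2$. Taking $\hat u=\bar u$ gives the size of $\chi$. ■

*Proof of Corollary 1.* The recursion for $(\Gamma_k^t)_k$ is governed by the matrix with entries $\kappa_k\mathbf 1\{j\ne k\}$. The positive vector with entries $\kappa_k/(\Lambda+\kappa_k)$ is an eigenvector with eigenvalue $\Lambda$. Also $\Lambda>1$, because $\kappa_k/(1+\kappa_k)=\theta_k^2$. Hence $\Gamma\asymp\Lambda^R$, and the lower bound follows from Theorem 1 and Lemma 7.

After $R^*+O(1)$ rounds, Theorem 2 and Lemma 7 give a vector whose correlation with $\bar u$ is at least $(\log m)^{-C}$. Multiplying a public vector by $\bar X$ or $\bar X^\top$ takes one round. The spectral gap is constant, so $O(\log\log m)$ rounds of power iteration finish the computation. ■

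*Proof of Corollary 2.* A one-pass algorithm is a protocol in which each source posts the memory state once. Every subsequence of $1,\dots,n$ is a relay, so $\Gamma=\prod_k(1+\kappa_k)=e^{\mathcal I}$. Theorem 1 gives the lower bound.

For the upper bound, use the shortest initial segment of slices that contributes $(1+\varepsilon/2)\log(m^2/b)$ to $\mathcal I$. Apply Theorem 2 with messages of $b/\log^2m$ bits, so that the whole transcript fits in memory.

There remain $\Omega(\log m)$ unused slices. Take them in groups of $\lceil\sqrt{\log m}\rceil$, and perform one power step with the weighted sum of each group. A group has strength $\Theta\asymp(\log m)^{1/4}$ and fresh noise, so it turns correlation $\varrho$ into

$$(1+o(1))\frac{\Theta\varrho}{\sqrt{1+\Theta^2\varrho^2}}.$$

A constant number of groups raises $(\log m)^{-C}$ to $1-o(1)$. ■

*Proof of Corollary 3.* Take two sources with $\theta^2=(1+x)/2$, so that $\Theta^2=1+x$. Choose $x$ so that the limiting relative gap $(\Theta-1)^2/(1+\Theta^2)$ equals $2g$. Then $x\le1/2$ and $x\asymp\sqrt g$.

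Stream the entries of $X^1$ and then those of $X^2$. Rounding them to $O(\log m)$ bits changes the leading singular vector by $o(1)$. An algorithm with $P$ passes yields a protocol with $2P$ alternating messages. Its gain is $O(\kappa^{2P})$, where $\kappa=(1+x)/(1-x)$. Theorem 1 and Lemma 7 force

$$2P\log\kappa\ge(1-o(1))\log(m^2/b),$$

and $\log\kappa\asymp\sqrt g$. ■

## F. Commentary on the Value of a Slice

The results attach a different value to the same slice under three forms of access, summarized in Table 2.

| Access to the data | Contribution of slice $k$ | Threshold |
|---|---|---|
| Pooled SVD | $\theta_k^2$ | Sum equals $1$ |
| One pass, $b$ bits of memory | $-\log(1-\theta_k^2)$ | Sum equals $\log(m^2/b)$ |
| $R$ rounds, $b$ bits per message | $\theta_k^2/(1-\theta_k^2)$ | $R\log\Lambda=\log(m^2/b)$ |

**Table 2:** The value of side information, to leading order.

A pooled learner values only the total $\sum_k\theta_k^2$. A constrained learner also values its concentration, because a source near its own threshold can amplify what it hears many times over before it replies.

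The lower bounds hold for any class of tensors that contains this model, including slice rank at most $r$ for every $r\ge1$. The matching constants are proved only for slice rank one, with Gaussian features and noise and known strengths. Corollary 3 holds the gap fixed as $m$ grows. Exact constants for general cores $S^k$, and for sparsely observed slices, remain open.
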